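# Hermite Processes of Large Order and Imaginary Multiplicative Chaos, with Application to Change-Point Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under long range dependence, the limit law of a self-normalized change-point statistic depends on the Hurst parameter $H$ and on the Hermite rank $r$. We ask what becomes of this law when the rank is unbounded. We show that the Hermite process of order $r$, multiplied by $r^{1/4}$, converges as $r\to\infty$ to a randomly scaled and rotated real part of imaginary Gaussian multiplicative chaos. We also find the limits as $H\to\frac12$ and $H\to1$, with no restriction on $r$. There is a phase transition at $r(2H-1)=\frac12$, and Hermite distributions of order $r\ge2$ tend to the standard normal law if and only if $(2H-1)r\log r\to0$. As a consequence, the self-normalized Wilcoxon test has one finite critical value which is asymptotically valid for all Hurst parameters and all Hermite ranks.

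## 1. Introduction

### 1.1. Long Range Dependence

Time series with slowly decaying correlations are often modelled as $X_i=G(\xi_i)$, where $(\xi_i)$ is a stationary standard Gaussian sequence with covariances $k^{-D}L(k)$ and $L$ is slowly varying. Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal for the standard normal law. The Hermite rank of a square integrable $G$ is the least $r\ge1$ with $E[G(\xi_1)h_r(\xi_1)]\ne0$.

If $rD<1$, the standardized partial sums converge to the Hermite process of order $r$ with Hurst parameter $H=1-rD/2$; see Taqqu [20] and Dobrushin and Major [10]. This process is the multiple Wiener–Itô integral
$$Z_{r,H}(t)=\frac{c_H}{\sqrt{r!}}\,I_r\Big(\int_0^tg_s^{\otimes r}\,ds\Big),\qquad c_H^2=H(2H-1),\tag{1}$$
where $g_s(y)$ is the positive multiple of $(s-y)_+^{-(1+D)/2}$ for which $\langle g_s,g_t\rangle=|s-t|^{-D}$. For every $r$ it has the covariance of standard fractional Brownian motion.

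### 1.2. Self-Normalized Tests

The self-normalized Cusum test of Shao [18] and the self-normalized Wilcoxon test of Betken [7] do not involve $L$. Their null limits, however, are functionals of $Z_{r,H}$. Betken and Wendler [8] deal with the two remaining parameters by subsampling; see also Bai and Taqqu [5].

The data analysis in [8] uses a second argument as well: the observed statistic exceeds the critical value whatever the value of $H$. The tables behind this argument are computed for $r=1$. It is natural to ask whether one can argue in the same way when the rank is unknown too.

*Do the critical values stay bounded over all pairs $(r,H)$, and which new null distributions appear as $r\to\infty$?*

Second moments do not answer this. Although $Z_{r,H}(1)$ has variance one, we will see that $Z_{r,H}\to0$ in probability as $r\to\infty$ with $H$ fixed. Thus the numerator and the denominator of a self-normalized functional both vanish.

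The aim of this paper is to determine the behaviour of $Z_{r,H}$ along the whole boundary of the parameter set $\mathbb N\times(\frac12,1)$. Section 2 states the limit theorems and compares them with earlier work. Section 3 answers the question above. Section 4 contains the lemmas and the proofs.

## 2. Main Results

### 2.1. Statement of the Theorems

Let $\phi$ be the centered generalized Gaussian process on $[0,1]$ with covariance $\log(1/|s-t|)$. Let $\Phi_k(t)=\int_0^t{:}\phi^k{:}(s)\,ds$ be its integrated Wick powers, with $\Phi_0(t)=t$; a construction is given in Section 4. For $H\in(\frac12,1)$ and $\beta=\sqrt{2-2H}$, the integrated *imaginary multiplicative chaos* is
$$M_H(t)=\int_0^t{:}e^{i\beta\phi(s)}{:}\,ds=\sum_{k=0}^\infty\frac{(i\beta)^k}{k!}\Phi_k(t).$$
Let $N$ be standard normal, $\Theta$ uniform on $[0,2\pi)$ and $B$ a standard Brownian motion, with $N,\Theta,B,\phi$ independent. We set
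$$Z_{\infty,H}(t):=c_H\operatorname{Re}\big(e^{i\Theta}M_H(t)\big).$$

Below, $(r,H)$ runs through a sequence in $\mathbb N\times(\frac12,1)$ whose index is suppressed. For processes, $\Rightarrow$ denotes weak convergence in $C[0,1]$.

**Theorem 1.** *If $r\to\infty$ and $H\to H_0\in(\frac12,1)$, then*
$$\Big(\frac{\pi r}{2}\Big)^{1/4}Z_{r,H}\Rightarrow e^{N^2/4}Z_{\infty,H_0}.$$

The standard deviation is therefore the wrong scale for a Hermite process of large order. On the correct scale the limit has infinite variance.

Near $H=\frac12$ the answer depends on the product $r(2H-1)$. Define
$$a=\frac{r(2H-1)}{2-2H},\qquad \pi_m=\frac{a\,r!\,\Gamma(m+a)}{m!\,\Gamma(r+a+1)},\qquad\sigma^2=\sum_{m=0}^r\pi_mh_m(0)^2.$$
With Kummer's confluent hypergeometric function, put
$$\mathcal V_{a}(x)={}_1F_1\big(\min\{a,\tfrac12\};\tfrac12;\tfrac{x^2}{2}\big),\qquad a\in[0,\infty].$$
In particular $\mathcal V_0=1$, and $\mathcal V_a(x)=e^{x^2/2}$ for $a\ge\frac12$.

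**Theorem 2.** *If $H\to\frac12$ and $r(2H-1)\to a_0\in[0,\infty]$, then*
$$\sigma^{-1}Z_{r,H}\Rightarrow\mathcal V_{a_0}(N)^{1/2}B.$$
*Moreover,*
$$\sigma^2\sim\begin{cases}\dfrac{\Gamma(1+a_0)\Gamma(\frac12-a_0)}{2^{a_0}\sqrt\pi\,\Gamma(1-a_0)}\;r^{-a}&\text{if }a_0<\frac12,\\[3mm] \big(1-\frac1{2a_0}\big)^{-1}(2\pi r)^{-1/2}&\text{if }a_0>\frac12.\end{cases}$$

**Corollary 1.** *Along a sequence with $r\ge2$, the law of $Z_{r,H}(1)$ converges to the standard normal law if and only if $(2H-1)\,r\log r\to0$.*

Near $H=1$ the Hermite process is almost a random straight line. A change-point statistic ignores this line, so we need the next term.

**Theorem 3.** *Let $H\to1$ and let $r$ be arbitrary. The Hermite processes can be constructed together with $N$ and $\phi$ so that*
$$\sup_{0\le t\le1}\left|\frac{Z_{r,H}(t)-c_Hh_r(N)\,t}{\sqrt{2-2H}\;h_{r-1}(N)}-\Phi_1(t)\right|\to0\quad\text{in probability}.$$

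For fixed $r$, the leading behaviour at the two ends of the range of $H$ is known. Veillette and Taqqu [21] treated the Rosenblatt distribution, and Araya and Tudor [1] treated Hermite sheets. Bai and Taqqu [4] and Bell and Nualart [6] obtained Gaussian and mixed Gaussian boundary limits for generalized Hermite processes of fixed order. Moldavskaya [16] studied limits of high rank for the tail constants and the constants in the law of the iterated logarithm. We are not aware of an earlier limit in distribution for Hermite processes of growing order.

For imaginary chaos we refer to Lacoin, Rhodes and Vargas [15] and to Junnila, Saksman and Webb [12]. Theorem 3.20 of [12] gives a white noise limit as $\beta\to1$, in agreement with the case $a_0=\infty$ of Theorem 2.

Three of our tools come from this literature. The white noise construction is a variant of that of Bacry and Muzy [2]. Camia, Gandolfi, Peccati and Reddy [9] used termwise convergence of chaos expansions to obtain imaginary chaos from loop soups. Proving a mixed Gaussian limit through the bracket of a martingale indexed by scale follows Lacoin [14]. The additional difficulty here is that the usual moment bounds in the $r$-th Wiener chaos grow exponentially in $r$.

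### 2.2. Examples

**Example 1.** Let $r\to\infty$ and $2H-1=c/(r\log r)$ with $c>0$. Then $Z_{r,H}\Rightarrow e^{-c/2}B$. The limit is Gaussian, but part of the variance is lost.

**Example 2.** Let $r\to\infty$ and $2H-1=1/r$. Then $(\pi r/2)^{1/4}Z_{r,H}\Rightarrow e^{N^2/4}B$.

## 3. Applications

### 3.1. The Self-Normalized Wilcoxon Test

For $z\in C[0,1]$, let $z_{s,t}$ be $z$ minus its chord over $[s,t]$. Fix $0<\tau_1<\tau_2<1$ and put
$$\Psi(z)=\sup_{\tau_1\le\lambda\le\tau_2}\frac{|z_{0,1}(\lambda)|}{\big\{\int_0^\lambda z_{0,\lambda}(t)^2dt+\int_\lambda^1z_{\lambda,1}(t)^2dt\big\}^{1/2}}.$$
The statistic $T_n$ of [7, 8] is the discrete version of $\Psi$, applied to the partial sums of the ranks of $X_1,\dots,X_n$.

**Assumption 1.** $X_i=\mu_i+G(\xi_i)$, where $G$ is measurable and $G(\xi_1)$ has a continuous distribution function $F$. With $J_j(y)=E[1_{\{G(\xi_1)\le y\}}h_j(\xi_1)]$ and $r=\min\{j\ge1:J_j\not\equiv0\}$, we have $0<rD<1$ and $\int J_r\,dF\ne0$.

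Under this assumption, Betken [7, Theorems 1 and 2] proved two facts. If the $\mu_i$ are constant, then $T_n\Rightarrow\Psi(Z_{r,H})$. If they have one jump of fixed nonzero height at $\lfloor n\tau\rfloor$, $\tau\in[\tau_1,\tau_2]$, then $T_n\to\infty$ in probability.

**Example 3 (Every rank occurs).** Put $\mathbf m(A)=(E[1_A(N)h_j(N)])_{0\le j\le r}$. By Lyapunov's theorem the range of $\mathbf m$ is convex. It contains $0$, spans $\mathbb R^{r+1}$ and is symmetric about $(\frac12,0,\dots,0)$. Hence $\mathbf m(A)=(\frac12,0,\dots,0,\delta)$ for some $A$ and some $\delta>0$.

Repeated bisection, again by Lyapunov's theorem, gives $U:\mathbb R\to[0,1]$ with $\mathbf m(A'\cap\{U\le y\})=y\,\mathbf m(A')$ for $A'\in\{A,A^c\}$ and $y\in[0,1]$. For $G=U+1_{A^c}$, the law $F$ is uniform on $[0,2]$, $J_1=\dots=J_{r-1}=0$, and $J_r(y)=\delta\min\{y,2-y\}$ on $[0,2]$. So Assumption 1 holds whenever $rD<1$.

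### 3.2. A Critical Value for All Parameters

Let $\mathcal K=(\mathbb N\cup\{\infty\})\times[\frac12,1]$, a compact metrizable space. For every $r\le\infty$ put $Z_{r,1/2}:=B$ and $Z_{r,1}:=\Phi_1$.

**Theorem 4.** *For every $(r,H)\in\mathcal K$, the variable $\Psi(Z_{r,H})$ is almost surely finite, and its law depends continuously on $(r,H)\in\mathcal K$. These laws form the weak closure of the null distributions with $r<\infty$ and $\frac12<H<1$. In particular,*
$$\lim_{c\to\infty}\ \sup_{(r,H)\in\mathcal K}P\big(\Psi(Z_{r,H})\ge c\big)=0.$$

The portmanteau theorem and the two results of [7] now give the following.

**Corollary 2.** *For every $\eta\in(0,1)$ there is a finite $c=c(\eta,\tau_1,\tau_2)$ with the following property. For every model satisfying Assumption 1, the test which rejects when $T_n\ge c$ has asymptotic level at most $\eta$. Its power tends to one against every fixed change with $\tau\in[\tau_1,\tau_2]$.*

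Shao's Cusum statistic has the same null limit, so the same $c$ controls its level. Theorem 4 also holds for the functional for two change-points in Appendix B of [8]. The proof uses only two properties of the functional: invariance under $z(t)\mapsto Az(t)+A't$ with $A\neq0$, and continuity at paths which are affine on no interval.

The level in Corollary 2 is asymptotic for each fixed model. We have not evaluated $c$ numerically, and we do not identify a least favourable point of $\mathcal K$.

## 4. Proofs

### 4.1. Auxiliary Results

We write $\alpha=2-2H=rD$ and $\epsilon=2H-1$, so that $a=\epsilon/D$. In double integrals over $[0,1]^2$ we write $u=|s-t|$. Standard facts on Wiener chaos can be found in [11, 17].

By the addition formula for Hermite polynomials, for $p\in[0,1]$,
$$Q_r(p,x):=E\,h_r\big(\sqrt p\,x+\sqrt{1-p}\,N\big)^2=\sum_{m=0}^r\binom rmp^m(1-p)^{r-m}h_m(x)^2.\tag{2}$$
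For fixed $x$ and $m\to\infty$ we have (Szegő [19, Section 8.22])
$$(\pi m/2)^{1/4}h_m(x)=e^{x^2/4}\cos\big(\sqrt m\,x-m\pi/2\big)+o(1).\tag{3}$$
If $M$ is binomial with parameters $r$ and $p>0$, then $E(M+1)^{-1}\le((r+1)p)^{-1}$. Jensen's inequality therefore gives
$$(1+rp)^{-1/2}\le E(M+1)^{-1/2}\le\min\{1,((r+1)p)^{-1/2}\}.\tag{4}$$

**Lemma 1.** *There is an absolute constant $C$ such that $h_m(x)^2\le C(m+1)^{-1/2}(1+|x|)e^{x^2/2}$. Consequently,*
$$Q_r(p,x)\le C(1+|x|)e^{x^2/2}\min\{1,((r+1)p)^{-1/2}\}.$$

*Proof.* For $x^2\ge m$ use Cramér's inequality $|h_m(x)|\le Ce^{x^2/4}$.

The function $y=e^{-x^2/4}h_m$ solves $y''+Py=0$ with $P=m+\frac12-\frac{x^2}4$. Hence $y'^2+Py^2$ is nonincreasing in $|x|$. At zero it equals $mh_{m-1}(0)^2+(m+\frac12)h_m(0)^2$, which is at most $C\sqrt{m+1}$ by (3). For $x^2<m$ we have $P\ge(m+1)/2$, and the first claim follows. The second follows from (2) and (4). ∎

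We now construct all the processes on one probability space. Let $W$ be a white noise on $S=[-1,\infty)\times\mathbb R$, independent of $N$. For $0\le D<1$ put
$$\ell_v=\min\{1,e^{-v}\},\qquad\omega_D(v)=\begin{cases}1,&v<0,\\(1+D)e^{Dv},&v\ge0,\end{cases}$$
$$g_{D,s}(v,y)=\big(\omega_D(v)/\ell_v\big)^{1/2}\,1_{\{s\le y\le s+\ell_v\}}.$$
For $0<u\le1$, direct integration gives
$$\langle g_{D,s},g_{D,t}\rangle=\int_{-1}^\infty\omega_D(v)\Big(1-\frac u{\ell_v}\Big)_+dv=\frac{u^{-D}-1}{D},\tag{5}$$
which is read as $\log(1/u)$ when $D=0$. For bounded $f$ on $[0,1]$ and $kD<1$, let
$$\Phi_{k,D}(f)=I_k\Big(\int_0^1f(s)g_{D,s}^{\otimes k}\,ds\Big).$$
An argument $t$ stands for $f=1_{[0,t]}$, and we always take continuous versions. The processes of Section 2 are $\Phi_k=\Phi_{k,0}$. We write $P^x$ and $E^x$ when $N$ is replaced by a number $x$.

**Lemma 2.** *Define*
$$Z(f)=c_H\sum_{k=0}^rh_{r-k}(N)\Big(\binom rk\frac{D^k}{k!}\Big)^{1/2}\Phi_{k,D}(f).\tag{6}$$
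*Then $(Z(t))_{0\le t\le1}$ has the law of $Z_{r,H}$, and*
$$E^xZ(f)^2=c_H^2\iint f(s)f(t)\,u^{-\alpha}Q_r(u^D,x)\,ds\,dt.\tag{7}$$

*Proof.* We first show that the law of (1) on $[0,1]$ is the same for every measurable family of nonnegative kernels with $\langle g_s,g_t\rangle=u^{-D}$.

Divide $[0,1]$ into $n$ equal cells, and let $g^{(n)}_s$ be the average of $g_{s'}$ over the cell containing $s$. Both $\langle g^{(n)}_s,g_t\rangle$ and $\langle g^{(n)}_s,g^{(n)}_t\rangle$ are at most $Cu^{-D}$ and tend to $u^{-D}$. Since $rD<1$, dominated convergence gives
$$\int_0^t(g^{(n)}_s)^{\otimes r}ds\to\int_0^tg_s^{\otimes r}ds\quad\text{in }L^2.$$
The multiple integral of the left side is a polynomial in $n$ Gaussian variables. The polynomial and the covariance matrix do not depend on the choice of kernels, which proves the assertion.

Now add to $S$ an atom $*$ of mass one which carries $N$, and take $g_s=1_{\{*\}}+\sqrt D\,g_{D,s}$. By (5), $\langle g_s,g_t\rangle=u^{-D}$. The binomial expansion of $g_s^{\otimes r}$ turns (1) into (6).

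Under $P^x$ the terms of (6) are orthogonal, and the $k$-th has second moment
$$c_H^2\,h_{r-k}(x)^2\binom rk\iint f(s)f(t)(u^{-D}-1)^k\,ds\,dt.\tag{8}$$
Summing over $k$ and using (2) gives (7). ∎

**Lemma 3.** *(i) If $D\to D_0\ge0$ and $kD_0<1$, then $\Phi_{k,D}(t)\to\Phi_{k,D_0}(t)$ in $L^2$ for each $t$, and uniformly in $t$ in probability.*

*(ii) Let $R_K$ be the sum of the terms of (6) with $k>K$, where $K\ge-1$. If $\alpha<\alpha_1<1$, then*
$$E^x\|R_K\|_\infty^2\le C(x,\alpha_1)\,r^{-1/2}\sup_{k>K}\sqrt{k+1}\,(\alpha/\alpha_1)^k.$$

*(iii) The series defining $M_H$ converges in mean square in the supremum norm.*

*Proof.* We use Kolmogorov's criterion. It gives tightness, and also the following bound: if $R(0)=0$ and $E|R(t)-R(s)|^2\le A|t-s|^{1+\delta}$, then $E\|R\|^2_\infty\le C_\delta A$.

(i) Choose $D_1\in(D_0,1)$ with $kD_1<1$. Eventually $g_{D,s}\le g_{D_1,s}$, so dominated convergence gives convergence in $L^2$. The increments have second moment at most $C|t-s|^{2-kD_1}$, which gives tightness.

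(ii) Since $(r-k+1)(k+1)\ge r+1$, Lemma 1 gives $h_{r-k}(x)^2\le C(x)\sqrt{(k+1)/r}$. For $\lambda=\alpha_1/\alpha>1$, Bernoulli's inequality gives
$$\sum_k\binom rk\lambda^k(u^{-D}-1)^k=\big(1+\lambda(u^{-D}-1)\big)^r\le u^{-\alpha_1}.$$
Insert both bounds in (8) with $f=1_{[s,t]}$, and apply the criterion with $\delta=1-\alpha_1$.

(iii) Argue as in (ii), using $\sum_{k>K}(\alpha\log\frac1u)^k/k!\le(\alpha/\alpha_1)^Ku^{-\alpha_1}$. ∎

The next three lemmas prepare the proof of Theorem 2. By the beta integral,
$$\pi_m=\int_0^1ap^{a-1}\binom rmp^m(1-p)^{r-m}dp=\pi_0\frac{(a)_m}{m!},$$
where $(a)_m$ is the rising factorial. In particular the $\pi_m$ sum to one. Put
$$V(x)=\int_0^1ap^{a-1}Q_r(p,x)\,dp=\sum_{m=0}^r\pi_mh_m(x)^2,\qquad\Sigma=\sum_{m=0}^r\frac{\pi_m}{\sqrt{m+1}}.$$
Note that $\sigma^2=V(0)$.

**Lemma 4.** *Under the assumptions of Theorem 2, $V(x)/\sigma^2\to\mathcal V_{a_0}(x)$ for every $x$, and*
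$$(r+1)^{-1/2}\le\Sigma=O(\sigma^2).$$
*The asymptotic formulas for $\sigma^2$ in Theorem 2 hold.*

*Proof.* We have $a\to a_0$, and $r\to\infty$ unless $a_0=0$. The lower bound for $\Sigma$ is immediate.

*Case $a_0<\frac12$.* Eventually $(a)_m/m!\le C(m+1)^{a_1-1}$ for some $a_1<\frac12$. Hence $\Sigma=O(\pi_0)$, while $\pi_0\le\sigma^2$. By Lemma 1 and dominated convergence,
$$\frac{V(x)}{\pi_0}\to\sum_{m=0}^\infty\frac{(a_0)_m}{m!}h_m(x)^2.$$
For $a_0=0$ the sum is one. For $a_0>0$, the coefficient $(a_0)_m/m!$ is the $m$-th moment of the beta law with parameters $a_0$ and $1-a_0$. Mehler's formula states that
$$\sum_mp^mh_m(x)^2=(1-p^2)^{-1/2}e^{px^2/(1+p)}.$$
Integrate it against this beta law and substitute $y=2p/(1+p)$. By Euler's integral for ${}_1F_1$, the sum equals
$$\frac{2^{-a_0}}{\Gamma(a_0)\Gamma(1-a_0)}\int_0^1y^{a_0-1}(1-y)^{-a_0-\frac12}e^{yx^2/2}dy=\frac{\Gamma(\frac12-a_0)}{2^{a_0}\sqrt\pi\,\Gamma(1-a_0)}\mathcal V_{a_0}(x).$$
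Since $\pi_0\sim\Gamma(1+a_0)r^{-a}$, all claims follow in this case.

*Case $a_0\ge\frac12$.* Consider the probability weights $\tilde\pi_m=\pi_m/(\Sigma\sqrt{m+1})$, extended by zero outside $\{0,\dots,r\}$. For $0\le m<r$,
$$\frac{\tilde\pi_{m+1}}{\tilde\pi_m}=\frac{m+a}{\sqrt{(m+1)(m+2)}}.\tag{9}$$
Let $m^*$ be the index of a largest weight. We claim that $\tilde\pi_{m^*}\to0$. After passing to subsequences there are three cases.

- If $a_0<\infty$ and $m^*$ is bounded, the claim holds because $\Sigma/\pi_0\to\infty$ by Fatou's lemma.
- If $a_0<\infty$ and $m^*\to\infty$, then $\tilde\pi_{m^*-j}/\tilde\pi_{m^*}\to1$ for every fixed $j$ by (9). The claim follows because the weights sum to one.
- If $a_0=\infty$, then eventually $m^*=r$. The previous argument applies, since $a/r\to0$.

The ratio (9) exceeds one exactly when $(2a-3)m+a^2-2>0$. So the weights change their direction of monotonicity at most once on $\{0,\dots,r\}$, and
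$$\sum_{m\in\mathbb Z}|\tilde\pi_{m+1}-\tilde\pi_m|\le4\tilde\pi_{m^*}\to0.$$
By (3), the sequence $y_m=\sqrt{m+1}\,h_m(x)^2$ is bounded and $y_m+y_{m+1}\to\sqrt{2/\pi}\,e^{x^2/2}$. Therefore
$$\frac{V(x)}\Sigma=\frac12\sum_m\tilde\pi_m(y_m+y_{m+1})+o(1)\to\frac{e^{x^2/2}}{\sqrt{2\pi}}.$$
This gives the first two claims. Finally, if $a_0>\frac12$, then by (4)
$$\int_0^1ap^{a-1}(p+1/r)^{-1/2}dp\le\sqrt r\,\Sigma\le\frac{a}{a-1/2}.$$
Both bounds tend to $(1-\frac1{2a_0})^{-1}$. ∎

In Lemmas 5 and 6 we fix $x$ and work under $P^x$. Constants may depend on $x$, but not on $r$ or $H$. Let $\mathcal F_v$ be generated by $W$ on $[-1,v]\times\mathbb R$, and let $E_v$ denote conditional expectation given $\mathcal F_v$. Define
$$\zeta_v(s)=x+\sqrt D\,W\big(g_{D,s}1_{[-1,v]\times\mathbb R}\big),\qquad\rho_v=1+D\int_{-1}^v\omega_D(v')\,dv',$$
$$U_v(s)=\frac{\zeta_v(s)}{\sqrt{\rho_v}},\qquad\chi_v(s)=h_{r-1}(U_v(s)),\qquad b_v=\Big(1+\frac r{\rho_v}\Big)^{-1/2}.$$
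For $v\ge0$ we have $\rho_v=(1+D)e^{Dv}$. For $w\le v$, the law of $U_v(s)$ given $\mathcal F_w$ is normal with mean $\sqrt p\,U_w(s)$ and variance $1-p$, where $p=\rho_w/\rho_v$. We fix $q=21/20$.

**Lemma 5.** *For $-1\le w\le v$ and $s,t\in[0,1]$,*
$$\big\|E_w[\chi_v(s)\chi_v(t)]\big\|_q^q\le\begin{cases}Cb_v^q&\text{if }\rho_w\le20,\\Cb_v^q\,e^{r/9}&\text{if }\rho_w>20.\end{cases}$$
*In both cases the left side is at most $Cb_v^qe^{w/25}$.*

*Proof.* Since $2|\chi_v(s)\chi_v(t)|\le\chi_v(s)^2+\chi_v(t)^2$, we may take $s=t$.

Let $\rho_w\le20$ and write $U=U_w(s)$. By Lemma 1,
$$E_w\chi_v(s)^2=Q_{r-1}(\rho_w/\rho_v,U)\le Cb_v(1+|U|)e^{U^2/2}.$$
The variable $U$ is normal, with mean at most $|x|$ in absolute value and variance at most $19/20$. As $q\cdot19/20<1$, the first bound follows.

Let $\rho_w>20$, so that $p=1/\rho_v<1/20$. The density of $U_v(s)$ with respect to the standard normal law is
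$$y\mapsto(1-p)^{-1/2}\exp\Big(\frac{x^2}2-\frac{(x-\sqrt p\,y)^2}{2(1-p)}\Big),$$
which is at most $C$. By Jensen's inequality and hypercontractivity,
$$\|E_w\chi_v(s)^2\|_q^q\le C\,E|h_{r-1}(N)|^{2q}\le C(2q-1)^{qr}.$$
The second bound follows, because $b_v^{-q}\le(1+r)^{q/2}$ and $q\log(2q-1)\le0.105<\frac19$.

Finally, $\rho_w>20$ implies $e^{D(w+1)}>20$. As $rD<1$, this gives $r<(w+1)/\log20$. The last claim follows from $9\log20>25$. ∎

Thus the exponential loss in $r$ occurs only at exponentially small scales. The next lemma shows that spatial averaging outweighs it there. Let $\Delta_v(y)=\ell_v^{-1}(1-|y|/\ell_v)_+$, which is a probability density, and put
$$A_v(f)=\iint f(s)f(t)\chi_v(s)\chi_v(t)\Delta_v(s-t)\,ds\,dt.$$

**Lemma 6.** *Let $|f|\le1$ and let $f$ vanish outside an interval $I\subset[0,1]$ of length $\lambda$. For all $v\ge-1$ and all integers $J\ge\log(1/\lambda)$,*
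$$\|A_v(f)-E_JA_v(f)\|_q^q\le Cb_v^q\,\lambda\,e^{-J/100},\qquad\|A_v(f)\|_q^q\le Cb_v^q\,\lambda^{101/100}.$$

*Proof.* Write $A_v(f)=\int_IY(s)\,ds$ with
$$Y(s)=f(s)\chi_v(s)\int f(t)\chi_v(t)\Delta_v(s-t)\,dt.$$
By Lemma 5 and Minkowski's inequality, $\|E_jY(s)\|_q^q\le Cb_v^qe^{j/25}$ for all $j\ge0$. For $j>v$ we use here that $Y(s)$ is $\mathcal F_v$-measurable.

Let $j$ be an integer with $J\le j<v$. Cut $I$ into at most $2\lambda e^j$ consecutive cells of length $e^{-j}$, the last one possibly shorter. Consider the integral of $(E_{j+1}-E_j)Y(s)$ over a cell with left endpoint $y$. It is centered given $\mathcal F_j$, and it is a function of $\mathcal F_j$ and of the noise in
$$(j,j+1]\times[y-e^{-j},\,y+3e^{-j}].$$
Cells whose indices are congruent modulo 4 therefore give conditionally independent terms.

By the inequality of von Bahr and Esseen [3], independent centered variables satisfy $E|\sum\eta_i|^q\le2\sum E|\eta_i|^q$. We apply this conditionally to each of the four classes and obtain
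$$\|(E_{j+1}-E_j)A_v(f)\|_q^q\le C\lambda e^{j}\,e^{-qj}\,b_v^qe^{j/25}=C\lambda b_v^qe^{-j/100}.$$
The differences with $j\ge v$ vanish. Summing the norms over $j\ge J$ proves the first bound.

For the second, take $J=\lceil\log(1/\lambda)\rceil$ and note that $\|E_JA_v(f)\|_q^q\le C\lambda^qb_v^qe^{J/25}\le Cb_v^q\lambda^{101/100}$. ∎

The last lemma shows that the denominator of $\Psi$ does not vanish.

**Lemma 7.** *For every $(r,H)\in\mathcal K$, the process $Z_{r,H}$ is almost surely affine on no interval.*

*Proof.* It suffices to consider one interval with rational endpoints. Let $f$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. If the path is affine on the interval, then $Z_{r,H}(f)=0$, where $Z_{r,H}(f)$ denotes the corresponding difference of increments.

Unless $r=\infty$ and $\frac12<H<1$, this variable is a nonzero element of a Wiener chaos. It therefore has a density [17, Section 2.10].

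In the remaining case $\Theta$ is uniform and independent of $M=M_H$, so it suffices to prove $P(M(f)=0)=0$. With $\phi_v(s)=W(g_{0,s}1_{[-1,v]\times\mathbb R})$, we have for bounded complex $f'$
$$M(f')=\lim_{v\to\infty}\int f'(s)e^{i\beta\phi_v(s)+\beta^2(v+1)/2}ds\quad\text{in }L^2.$$
The approximating integrals and their limit have $L^2$-norm at most $C\|f'\|_\infty$.

Choose an orthonormal basis $(e_j)$ of $L^2(S)$ consisting of bounded functions with compact support, and put $N_j=W(e_j)$. Fix $j$. Let $\psi(s)=\langle g_{0,s},e_j\rangle$, which is bounded, and let $M'(f')=E[M(f')\mid N_l,\ l\ne j]$. For large $v$, the process $\phi_v-N_j\psi$ is a function of $(N_l)_{l\ne j}$. Expanding $e^{i\beta N_j\psi}$ and letting $v\to\infty$ gives
$$M(f)=\sum_{k=0}^\infty\frac{N_j^k}{k!}\,M'\big(f\,(i\beta\psi)^ke^{\beta^2\psi^2/2}\big).$$
The coefficient of $N_j^k$ has $L^2$-norm at most $C^{k+1}/k!$, and the same holds before the limit in $v$. This justifies the passage to the limit. It also shows that the power series is almost surely entire.

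An entire function either vanishes identically or has countably many zeros. Hence the conditional probability of $\{M(f)=0\}$ given $(N_l)_{l\ne j}$ is $0$ or $1$. So, up to null sets, the event does not depend on any single $N_j$, and it is a tail event. Its probability is not one, because $E|M(f)|^2=\iint f(s)f(t)u^{-\alpha}\,ds\,dt>0$. By Kolmogorov's zero-one law it is zero. ∎

### 4.2. Proofs of the Main Results

We use the version (6) throughout.

**Proof of Theorem 1.** Let $\Theta_r=\sqrt r\,N-r\pi/2$ modulo $2\pi$. For real $y$ and integers $j\ne0$,
$$|Ee^{iyN+ij\Theta_r}|=e^{-(y+j\sqrt r)^2/2}\to0.$$
Hence $(N,\Theta_r)\Rightarrow(N,\Theta)$, and these variables are independent of $W$.

Put $\beta=\sqrt{2-2H_0}$. For fixed $k$ we have $(\binom rkD^k/k!)^{1/2}\to\beta^k/k!$. By (3), almost surely
$$(\pi r/2)^{1/4}h_{r-k}(N)=e^{N^2/4}\operatorname{Re}\big(e^{i\Theta_r}i^k\big)+o(1).$$
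Since $D\to0$, Lemma 3(i) gives, for every $K$,
$$(\pi r/2)^{1/4}(Z-R_K)\Rightarrow c_{H_0}e^{N^2/4}\operatorname{Re}\Big(e^{i\Theta}\sum_{k=0}^K\frac{(i\beta)^k}{k!}\Phi_k\Big).$$
Apply Lemma 3(ii) with $\alpha_1\in(\beta^2,1)$, then Markov's inequality and dominated convergence in $x$. This yields
$$\lim_{K\to\infty}\limsup P\big(r^{1/4}\|R_K\|_\infty>\delta\big)=0\quad\text{for every }\delta>0.$$
Together with Lemma 3(iii), this proves the theorem. ∎

**Proof of Theorem 2.** It suffices to show, for every $x$, that $Z/\sigma\Rightarrow\mathcal V_{a_0}(x)^{1/2}B$ under $P^x$. By passing to subsequences we may assume that $r$ is constant or tends to infinity. Let $f$ be a step function with $|f|\le1$.

*Step 1: the bracket.* Conditioning on $\mathcal F_v$ truncates the kernels in Lemma 2, so that
$$E_vZ(f)=c_H\rho_v^{r/2}\int f(s)h_r(U_v(s))\,ds.$$
This is a continuous martingale in $v$ which converges to $Z(f)$ in $L^2$. Its initial value is $c_Hh_r(x)\int f$, and by Lemmas 1 and 4,
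$$c_H^2h_r(x)^2=O(\epsilon r^{-1/2})=o(\sigma^2).\tag{10}$$
Itô's formula gives $d[\rho_v^{r/2}h_r(U_v(s))]=\sqrt r\,\rho_v^{(r-1)/2}\chi_v(s)\,d\zeta_v(s)$. Moreover,
$$d\langle\zeta(s),\zeta(t)\rangle_v=D\omega_D(v)\ell_v\Delta_v(s-t)\,dv.$$
On bounded ranges of $v$ all moments are bounded uniformly in $s$, so the stochastic Fubini theorem applies. The total bracket of the martingale is therefore
$$\Lambda(f)=\int_{-1}^\infty\nu(v)A_v(f)\,dv,\qquad\nu(v)=c_H^2\,\alpha\,\rho_v^{r-1}\omega_D(v)\ell_v.$$
Since $c_H^2\le\epsilon$ and $(1+D)^r\le e$, we have $\nu(v)\le3\epsilon e^{-\epsilon v}$. For fixed $w\ge0$ and $v\le w$ we have $b_v\le(2e^w/r)^{1/2}$. Hence
$$\int_{-1}^w\nu(v)b_v\,dv=O(\epsilon r^{-1/2})=o(\sigma^2).\tag{11}$$
On $v\ge0$ substitute $p=e^{-Dv}$. By (4), (11) and Lemma 4,
$$\int_{-1}^\infty\nu(v)b_v\,dv\le o(\sigma^2)+C\int_0^1\frac{ap^{a-1}}{\sqrt{1+rp}}\,dp\le o(\sigma^2)+C\Sigma=O(\sigma^2).\tag{12}$$

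*Step 2: the mean of the bracket.* Extend $f$ by zero and put $\psi(u)=\int f(s)f(s+u)\,ds$. This function is continuous, with $\psi(0)=\int f^2$. By (7),
$$E^xZ(f)^2=2H\int_0^1\psi(u)\,\epsilon u^{\epsilon-1}Q_r(u^D,x)\,du.$$
The substitution $p=u^D$ shows that the measure $\epsilon u^{\epsilon-1}Q_r(u^D,x)\,du$ has total mass $V(x)$. By Lemma 1, its mass on $[\delta,1]$ is $O(\epsilon r^{-1/2})=o(\sigma^2)$ for every $\delta>0$. Lemma 4 and (10) now give
$$\sigma^{-2}E^x\Lambda(f)\to\mathcal V_{a_0}(x)\int f^2.\tag{13}$$

*Step 3: concentration of the bracket.* Fix integers $0\le J<w$, and let $v\ge w$ and $s\ne t$. The variable $Y=E_w[\chi_v(s)\chi_v(t)]$ is a function of $(\zeta_w(s),\zeta_w(t))$. If $r\to\infty$, then $\rho_w\to1$. If $r$ is constant, then so is $e^{r/9}$. In either case Lemma 5 shows that eventually $\|Y\|_q\le Cb_v$, uniformly in $v,s,t$, with $C$ independent of $J$ and $w$.

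As processes in $v'$, the sum and the difference of $\zeta_{v'}(s)$ and $\zeta_{v'}(t)$ are independent Gaussian processes with independent increments. Their variances grow at the rates
$$2D\omega_D(v')\big(1\pm(1-u/\ell_{v'})_+\big).$$
The rate with the minus sign is nondecreasing. The other lies between the nondecreasing function $2D\omega_D$ and twice that function. Hence the squared canonical correlations between $(\zeta_J(s),\zeta_J(t))$ and $(\zeta_w(s),\zeta_w(t))$ are at most
$$\kappa=\frac{2(J+1)}{w+1}.$$
By Kolmogorov and Rozanov [13], the maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation. So, on functions of $(\zeta_w(s),\zeta_w(t))$, the operator $Y\mapsto E_JY-E^xY$ has $L^2$-norm at most $\kappa^{1/2}$. Its $L^1$-norm is at most $2$. By the Riesz–Thorin theorem its $L^q$-norm is at most $2\kappa^{1/21}$.

We integrate over $s,t$ and add the first bound of Lemma 6 with $\lambda=1$. For $v\ge w$ this gives
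$$\|A_v(f)-E^xA_v(f)\|_q\le Cb_v\big(e^{-J/105}+\kappa^{1/21}\big).$$
For $v<w$ we use $\|A_v(f)\|_q\le Cb_v$ and (11). By (12),
$$\limsup\sigma^{-2}\|\Lambda(f)-E^x\Lambda(f)\|_q\le C\big(e^{-J/105}+\kappa^{1/21}\big).$$
Let $w\to\infty$ and then $J\to\infty$. With (13), we obtain $\sigma^{-2}\Lambda(f)\to\mathcal V_{a_0}(x)\int f^2$ in probability.

By the Dambis–Dubins–Schwarz theorem, $(Z(f)-E^xZ(f))/\sigma$ is a standard Brownian motion evaluated at time $\sigma^{-2}\Lambda(f)$. In view of (10), $Z(f)/\sigma$ is asymptotically centered normal with variance $\mathcal V_{a_0}(x)\int f^2$. The Cramér–Wold device gives convergence of the finite dimensional distributions.

*Step 4: tightness.* Take $f=1_{[s,t]}$. The Burkholder–Davis–Gundy inequality, the second bound of Lemma 6 and (12) give
$$E^x|Z(f)-E^xZ(f)|^{2q}\le C\|\Lambda(f)\|_q^q\le C\sigma^{2q}|t-s|^{101/100}.$$
By Kolmogorov's criterion and (10), $Z/\sigma$ is tight. The formulas for $\sigma^2$ were proved in Lemma 4. ∎

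**Proof of Corollary 1.** If $\epsilon r\log r\to0$ with $r\ge2$, then $H\to\frac12$, $a_0=0$ and $\sigma^2\sim r^{-a}\to1$. Theorem 2 gives the standard normal limit.

Otherwise, choose a subsequence along which $\epsilon r\log r\ge\delta>0$, $H\to H_0$, $a\to a_0$, and $r$ is constant or tends to infinity. There are four cases.

- Let $H_0=\frac12$ and $a_0=0$. Then $Z(1)/\sigma$ is asymptotically standard normal, but $\limsup\sigma^2\le e^{-\delta}$.
- Let $H_0=\frac12$ and $a_0>0$. Splitting the integral $V(0)$ at $p=r^{-1/2}$ and using Lemma 1 gives $\sigma^2\le C(r^{-a/2}+r^{-1/4})\to0$. So $Z(1)\to0$ in probability by Theorem 2.
- Let $H_0>\frac12$ and $r\to\infty$. Then $Z(1)\to0$ in probability by Lemma 3(ii) with $K=-1$.
- Let $H_0>\frac12$ and let $r$ be constant. By Lemma 3(i), $Z(1)$ converges in $L^2$ to a nonzero element of the $r$-th Wiener chaos. For $r\ge2$ such an element is not Gaussian [17, Section 5.2].

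In none of these cases is the limit standard normal. ∎

**Proof of Theorem 3.** By (6),
$$Z(t)-c_Hh_r(N)t=c_H\sqrt\alpha\,h_{r-1}(N)\Phi_{1,D}(t)+R_1(t).$$
Here $c_H\to1$, and $\Phi_{1,D}\to\Phi_1$ by Lemma 3(i). Lemma 3(ii) with $\alpha_1=\frac12$ gives $\|R_1\|_\infty=O_P(\alpha r^{-1/4})$.

Each variable $r^{1/4}h_{r-1}(N)$ is almost surely nonzero. As $r\to\infty$ these variables converge in law to an almost surely nonzero limit, as in the proof of Theorem 1. Their reciprocals therefore form a tight family. Consequently,
$$\frac{\|R_1\|_\infty}{\sqrt\alpha\,|h_{r-1}(N)|}=O_P(\sqrt\alpha),$$
which tends to zero. ∎

**Proof of Theorem 4.** If $z$ is not affine on $[0,\tau_1]$, the denominator in $\Psi(z)$ is positive for all $\lambda\in[\tau_1,\tau_2]$. Numerator and denominator are jointly continuous in $(z,\lambda)$. So $\Psi$ is finite and continuous at $z$. By Lemma 7 this applies almost surely to every $Z_{r,H}$ with $(r,H)\in\mathcal K$. Also, $\Psi$ is unchanged when a path is multiplied by a nonzero number or a linear function is added to it.

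Let $\mathcal L(\theta)$ be the law of $\Psi(Z_\theta)$, and let $\mathcal K_0=\mathbb N\times(\frac12,1)$. Suppose that $\theta_n\in\mathcal K_0$ and $\theta_n\to\theta=(r,H)\in\mathcal K$. Then $\mathcal L(\theta_n)\to\mathcal L(\theta)$ by the continuous mapping theorem, combined with

- Lemmas 2 and 3(i), if $\theta\in\mathcal K_0$;
- Theorem 1, if $r=\infty$ and $\frac12<H<1$;
- Theorem 2, along subsequences on which $a$ converges, if $H=\frac12$;
- Theorem 3, if $H=1$.

Now let $\theta_n\to\theta$ be an arbitrary sequence in $\mathcal K$. The set $\mathcal K_0$ is dense. By what we have just proved, we can choose $\theta_n'\in\mathcal K_0$ within distance $1/n$ of $\theta_n$, with $\mathcal L(\theta_n')$ within Lévy distance $1/n$ of $\mathcal L(\theta_n)$. Then $\mathcal L(\theta_n')\to\mathcal L(\theta)$, and hence $\mathcal L(\theta_n)\to\mathcal L(\theta)$.

Thus $\mathcal L$ is continuous on $\mathcal K$. Its image is compact and equals the closure of $\mathcal L(\mathcal K_0)$. By Prokhorov's theorem the image is tight, which is the last assertion. ∎
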